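# On the Minimax Accuracy of Subsampling Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Politis, Romano and Wolf (1999) calibrate a test by recomputing its statistic, without centering, on subsamples. To first order, their test has the level and local power of the oracle test that knows the exact critical value. We study how far this can be improved for i.i.d. data, assuming only that the null law of the statistic at each sample size $m$ is within Kolmogorov distance $Cm^{-\gamma}$ of a continuous limit. The regret of a test is its excess over the nominal level $\alpha$, plus $\alpha$ times the power it loses to the oracle at an alternative whose likelihood ratio is at most $1/\alpha$. With a block size tuned to $\gamma$ and $C$, subsampling has regret $O((\log n/n)^{\gamma/(2\gamma+1)})$. We construct a testing problem in which no test of any kind has a better worst-case rate. For $\alpha\le0.1$, the asymptotic constants in the two bounds differ by a factor below $1.06$. The lower bound also holds at a single null law, along a subsequence of sample sizes, and its constant becomes exact as $\alpha\to0$. A data-dependent block size attains the optimal rate without knowledge of $\gamma$ or $C$.

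**Keywords:** Data-dependent block size; Hypothesis tests; Local power; Minimax lower bound; Subsampling.

## 1 Introduction

Politis, Romano and Wolf (1999), hereafter PRW, give a test that needs almost no knowledge of its statistic. It rejects when $T_n$ exceeds the $1-\alpha$ quantile of the values of $T_b$ on subsamples of size $b$. Their Theorem 3.1 shows that a continuous null limit law makes the level asymptotically correct. Their Remark 3.3 observes that, to first order, no power is lost at contiguous alternatives relative to the test that uses the true critical value. The convergence can be slow, and one may ask whether subsampling or the weakness of the assumption is to blame.

Earlier work improves on subsampling by assuming more. Bertail (1997) and Bickel, Götze and van Zwet (1997) extrapolate in the subsample size when an asymptotic expansion is available. Berg, McMurry and Politis (2010) center the subsample values to gain power. Guo and Shah (2024) quantify the bias of the uncentered critical value under local alternatives, and remove it when certain marginal null laws are known.

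Other work concerns validity. Andrews and Guggenberger (2010) show that subsampling can fail to control the level uniformly. Romano and Shaikh (2012) give conditions for uniform control, together with a converse. Paul and Kuchibhotla (2026) bound coverage when finitely many subsamples are drawn. The negative results in these papers apply to particular resampling procedures. We know of no earlier lower bound on level and power that applies to all tests in the setting considered here.

We attach a rate $m^{-\gamma}$ to the convergence assumed by PRW and find that, in the worst case over statistics, very little can be gained over their test. The optimal rate contains a logarithm, although only one quantile is estimated and $\gamma$ is known. The cause is that the statistic and the critical value come from the same data. An error of size $\delta$ in the critical value matters only when $T_n$ lies in a window of probability about $\delta$. A statistic may enter this window only on samples that give misleading evidence about the critical value. Calibration must therefore be reliable outside an event of polynomially small probability.

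The lower bound builds on the two-point method of Le Cam (1973). Its perturbation has the shape known from exact sup-norm asymptotics (Korostelev, 1993; Donoho, 1994). Additive secret sharing (see Karnin, Greene and Hellman, 1983) keeps a test from learning more than we intend. Obtaining one fixed law from perturbations at widely separated scales is a familiar device; see Ritov and Bickel (1990).

Section 2 gives the upper bound for the PRW test. Section 3 contains the main result, the lower bound. Section 4 shows that pooling block sizes approaches its constant for small $\alpha$. Section 5 treats a data-dependent block size, Section 6 evaluates the constants, and Section 7 concludes.

## 2 The Basic Upper Bound

Let $X_1,\dots,X_n$ be i.i.d. with law $P$, and fix $\alpha\in(0,1)$ and $\gamma,C>0$. A *testing problem* consists of a sample space, a null class $\mathbf P_0$, a disjoint class of alternatives $\mathbf P_1$, and symmetric real statistics $T_m(X_1,\dots,X_m)$, $m\ge1$. Write $G_m(\cdot,P)$ for the distribution function of $T_m$.

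**Assumption 2.1** *For each $P\in\mathbf P_0$ there is a continuous distribution function $G(\cdot,P)$ such that*
$$\sup_x|G_m(x,P)-G(x,P)|\le Cm^{-\gamma}\qquad\text{for all }m\ge1 .$$

The $p$ quantile of a distribution function $F$ means $\inf\{x:F(x)\ge p\}$. Let $g_n$ be the $1-\alpha$ quantile of $G_n(\cdot,P)$. The *oracle test* for $P\in\mathbf P_0$ is $\phi^*=1\{T_n>g_n\}$.

A *test* is any measurable function $\phi$ of the sample with values in $[0,1]$. It may be designed with full knowledge of the testing problem. Call $Q$ a *local alternative* to $P$ at sample size $n$ if $Q^n\le\alpha^{-1}P^n$ as measures. Sequences of such alternatives are contiguous to the corresponding null sequences. The *regret* of $\phi$ is
$$D_n(\phi;P,Q)=(E_P\phi-\alpha)_++\alpha\,(E_Q\phi^*-E_Q\phi).$$

For upper bounds we control a larger quantity. Put
$$R^+=E_P[\phi(1-\phi^*)],\qquad R^-=E_P[(1-\phi)\phi^*],\qquad R_n(\phi,P)=\max(R^+,R^-).$$
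Since $E_P\phi^*\le\alpha$, we have $E_P\phi-\alpha\le R^+-R^-$. If $Q^n\le HP^n$, the power lost at $Q$ is at most $HR^-$. Thus, for every local alternative,
$$D_n(\phi;P,Q)\le(R^+-R^-)_++R^-=R_n(\phi,P).\tag{1}$$

Let $\hat G_{n,b}$ be the empirical distribution function of the $\binom nb$ subsample values of $T_b$, and let $g_{n,b}(p)$ be its $p$ quantile. The PRW test is
$$\phi_{n,b}=1\{T_n>g_{n,b}(1-\alpha)\}.$$
Our bounds are expressed through
$$\kappa=\frac{\gamma}{2\gamma+1},\qquad \Delta_n(v)=(2\gamma+1)\left\{\frac{C^{1/\gamma}\,v}{2\gamma(2\gamma+1)}\cdot\frac{\log n}{n}\right\}^{\kappa}.$$
Write $v^*=\alpha(1-\alpha)$ and $\mathrm{kl}(p)=\alpha\log\frac\alpha p+(1-\alpha)\log\frac{1-\alpha}{1-p}$.

**Theorem 2.1** *Suppose Assumption 2.1 holds.*

*(i) If $1\le b\le n$, $x>0$ and $Cb^{-\gamma}+x<\min(\alpha,1-\alpha)$, then for all $P\in\mathbf P_0$,*
$$R_n(\phi_{n,b},P)\le Cb^{-\gamma}+x+3Cn^{-\gamma}+\exp\big[-\lfloor n/b\rfloor\min\{\mathrm{kl}(\alpha+x),\mathrm{kl}(\alpha-x)\}\big].$$

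*(ii) If $b=\lceil\{(2\gamma+1)C/\Delta_n(v^*)\}^{1/\gamma}\rceil$, then*
$$\sup_{P\in\mathbf P_0}R_n(\phi_{n,b},P)\le(1+o(1))\,\Delta_n(v^*),$$
*where the $o(1)$ depends only on $\alpha,\gamma,C$.*

**Proof.** Let $q(p)$ be the $1-p$ quantile of $G(\cdot,P)$, so that $G(q(p),P)=1-p$. The jumps of $G_n$ are at most $2Cn^{-\gamma}$, whence
$$1-\alpha\le G_n(g_n,P)\le1-\alpha+2Cn^{-\gamma}.$$
Consider any test $\phi=1\{T_n>\hat c\}$ and $0<t<\min(\alpha,1-\alpha)$. If $\hat c<T_n\le g_n$, then either $\hat c<q(\alpha+t)$ or $q(\alpha+t)<T_n\le g_n$. Arguing likewise when $g_n<T_n\le\hat c$ gives
$$R_n(\phi,P)\le t+3Cn^{-\gamma}+\max\big[P^n\{\hat c<q(\alpha+t)\},\,P^n\{\hat c>q(\alpha-t)\}\big].\tag{2}$$

Put $U_b=1-\hat G_{n,b}$. Then $g_{n,b}(1-p)\le y$ if and only if $U_b(y)\le p$. The variable $U_b(y)$ is a U-statistic with an indicator kernel. By Hoeffding (1963, Section 5), its moment generating function is at most that of an average of $\lfloor n/b\rfloor$ i.i.d. Bernoulli variables with the same mean. It therefore obeys the Chernoff bounds for that average.

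Take $t=Cb^{-\gamma}+x$. The mean of $U_b(q(\alpha+t))$ is at least $\alpha+x$, and that of $U_b(q(\alpha-t))$ is at most $\alpha-x$. Part (i) follows from (2).

For (ii), direct substitution shows that, for every $v>0$, the numbers
$$b_0=\{(2\gamma+1)C/\Delta_n(v)\}^{1/\gamma},\qquad x=2\kappa\Delta_n(v)$$
satisfy
$$Cb_0^{-\gamma}+x=\Delta_n(v),\qquad \frac{nx^2}{2vb_0}=\kappa\log n.\tag{3}$$
Take $v=v^*$. We have $\mathrm{kl}(\alpha\pm x)=x^2(1+O(x))/(2v^*)$, and $x$, $1/b_0$ and $b_0/n$ all decay polynomially. The exponential in (i) is thus $(1+o(1))n^{-\kappa}$. This term and $n^{-\gamma}$ are both $o(\Delta_n(v^*))$. ■

**Remark 2.1** Suppose the critical value $\hat c$ were computed by subsampling an independent second sample of size $n$. Conditioning on $\hat c$ would give
$$R_n\le3Cn^{-\gamma}+E|G(\hat c,P)-(1-\alpha)|.$$
Integrating the tail bounds above makes this $O(b^{-\gamma}+(b/n)^{1/2})$, which is $O(n^{-\kappa})$ for the best $b$. The next section shows that the logarithm cannot be removed when there is only one sample.

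## 3 A Lower Bound for All Tests

Define
$$c_\gamma=2\Big(\frac{1+\gamma}{1+2\gamma}\Big)^{1+1/\gamma},\qquad v_*=c_\gamma(1-\alpha)^2\log\frac1{1-\alpha}.$$

**Theorem 3.1** *For every $\alpha\in(0,1)$ and $\gamma,C>0$, there is a testing problem satisfying Assumption 2.1 in which the following hold for every sequence of tests $\phi_n$.*

*(i) There are $P_n\in\mathbf P_0$ and local alternatives $Q_n\in\mathbf P_1$, defined for all large $n$, such that*
$$\liminf_{n\to\infty}\frac{D_n(\phi_n;P_n,Q_n)}{\Delta_n(v_*)}\ge1 .$$

*(ii) Along a subsequence of sample sizes, the same holds with all $P_n$ equal to one fixed $P\in\mathbf P_0$.*

*In this problem, $T_m/m$ tends in probability to $0$ under each null law and to $1$ under each alternative.*

The last sentence says that the statistic also meets the consistency hypothesis of PRW, Theorem 3.1(ii). By (1), the same lower bounds hold for $R_n$.

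**Corollary 3.1** *The ratio $\Delta_n(v^*)/\Delta_n(v_*)=(v^*/v_*)^\kappa$ of the upper to the lower bound is less than $1.06$ for all $\alpha\le0.1$ and all $\gamma,C>0$.*

**Proof.** Put $\mu=-\log(1-\alpha)$ and $\theta=(e^\mu-1)/(2\mu)$. The ratio equals $\theta^\kappa(1-\kappa)^{-(1-\kappa)}$, which increases with $\alpha$. The function $y\mapsto(1-y)\log\theta-y\log y$ is largest at $y=1/(e\theta)$, so the ratio is at most $\theta\exp\{1/(e\theta)\}$. At $\alpha=0.1$ this is $1.0593\ldots$ ■

The proof of Theorem 3.1 has three steps. We first find two laws whose critical values can differ, although their samples of size $n$ retain a small overlap. We then make $T_n$ fall between the critical values only on that overlap. Finally we combine infinitely many sample sizes. Below, $\sigma\in\{-1,+1\}$, abbreviated to $\pm$ in subscripts.

**Lemma 3.1** *There is a sequence $\delta=\delta_n$ with $\delta_n/\Delta_n(v_*)\to1$ for which the following holds for all large $n$. There are distinct laws $\pi_+,\pi_-$ on $\mathbb N_0$ and symmetric functions $\psi_m:\mathbb N_0^m\to[0,1]$ such that*
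$$\Big|E_{\pi_\sigma}\psi_m-\frac{\alpha-\delta+\sigma\delta}{1-2\delta}\Big|\le C(m+1)^{-\gamma}\qquad(m\ge1,\ \sigma=\pm1),\tag{4}$$
$$\mathcal O:=\sum_{z\in\mathbb N_0^n}\min\{\pi_+^n(z),\pi_-^n(z)\}\ge\frac{2\delta}{\min(\alpha,1-\alpha)}.\tag{5}$$

**Proof.** It suffices to obtain (4) and (5) with $\delta=\Delta_n(v)$ for each fixed $v<v_*$, since $v$ may then increase slowly to $v_*$. Choose $\eta>0$ with $(1+\eta)^2v<v_*$, and put
$$u=1-\alpha,\qquad\mu=-\log u,\qquad a=\frac{\alpha-\delta}{1-2\delta},\qquad d=\frac\delta{1-2\delta}.$$
On $(0,1)$ define
$$f_0(y)=\frac{1+\eta}{u\mu}\big\{d-(1+\gamma)C(y/\mu)^\gamma\big\}_+,\qquad f(y)=f_0(y)-2\cdot1\{y>1/2\}\int f_0 .$$
The support of $f_0$ shrinks to $0$, $\int f=0$, and $\sup|f|=O(\delta)$. Let $Y$ have density $1+\sigma f$, and let $\pi_\sigma$ be the law of $Z=\lfloor\mu/Y\rfloor$.

To prove (4), put $d_m=\{d-C(m+1)^{-\gamma}\}_+$. We construct $\psi_m$ with mean $a+\sigma d_m$. If $d_m=0$, take $\psi_m=a$. Otherwise $m+1>(C/d)^{1/\gamma}\to\infty$, and the following estimates are uniform over such $m$.

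Set $y=\mu/(m+1)$ and $w=\int_0^yf$. Then $w=O(\delta y)$, and dropping the positive part in $f_0$ gives
$$w\ge\frac{(1+\eta)d_m}{u(m+1)}.$$
The event $E=\{\max_{i\le m}Z_i\ge m+1\}$ has probability $1-(1-y-\sigma w)^m$. Write this as $\bar p+\sigma h$. Then $\bar p=\alpha+o(1)$ and
$$h\ge mw(1-y-w)^{m-1}\ge(1+\eta/2)\,d_m$$
for large $n$. In particular $\pi_+\ne\pi_-$. The function
$$\psi_m=a+(d_m/h)(1_E-\bar p)$$
has the required mean. It takes values in $[0,1]$ because $a$ and $\bar p$ tend to $\alpha$ and $d_m/h\le(1+\eta/2)^{-1}$.

To prove (5), compute
$$\int f_0^2=\frac{(1+\eta)^2}{u^2\mu}\,d^2\Big\{\frac d{(1+\gamma)C}\Big\}^{1/\gamma}\frac{2\gamma^2}{(1+\gamma)(1+2\gamma)}.$$
By Cauchy–Schwarz, $(\int f_0)^2=o(\int f_0^2)$. Substituting $d\sim\Delta_n(v)$ gives
$$n\int f^2=(2\kappa'+o(1))\log n,\qquad\kappa'=\kappa(1+\eta)^2v/v_*<\kappa .$$
Hence $\rho=\int(1-f^2)^{1/2}$ satisfies $\rho^n=n^{-\kappa'+o(1)}$.

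Let $\tilde E$ refer to i.i.d. $Y_i$ with density $(1-f^2)^{1/2}/\rho$, and put $\ell=\sum_{i\le n}\operatorname{artanh}f(Y_i)$. Since $\int f=0$, each summand has mean $O(\int|f|^3)$ and second moment $O(\int f^2)$. Thus $\tilde E|\ell|=O(\sqrt{\log n})$. By Jensen's inequality,
$$\int\min_\sigma\prod_{i\le n}\{1+\sigma f(y_i)\}\,dy=\rho^n\tilde Ee^{-|\ell|}\ge n^{-\kappa'+o(1)}.$$
Passing from $Y_i$ to $Z_i$ can only increase the overlap. As $\delta=n^{-\kappa+o(1)}$, (5) follows. ■

Divide $[0,1)$ into
$$J_0=[0,1-\alpha-\delta),\qquad J_1=[1-\alpha-\delta,1-\alpha+\delta),\qquad J_2=[1-\alpha+\delta,1).$$
Let $H_\sigma$ be the distribution function that has constant density on each interval and gives them the masses
$$1-\alpha-\delta-\sigma\delta,\qquad2\delta,\qquad\alpha-\delta+\sigma\delta.$$
For large $n$ it is an increasing bijection of $[0,1]$ with $|H_\sigma(x)-x|\le\delta$. Its $1-\alpha$ quantile is $1-\alpha+\sigma\delta$.

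**Lemma 3.2** *Let $n$ be large and $\epsilon=C(n+1)^{-\gamma}/2$. There are a sample space, symmetric $[0,1]$-valued statistics $T_m$, an event $W$ for samples of size $n$, an integer $M$, and a prior on triples $(\sigma,B,P)$. Here $\sigma$ is a fair sign, $B$ is a proper subset of $\{1,\dots,M\}$, and $P$ is the law of one observation. Every triple satisfies (a)–(c), and the prior satisfies (d).*

*(a) $\sup_x|G_m(x,P)-H_\sigma(x)|\le C(m+1)^{-\gamma}$ for all $m\ge1$.*

*(b) An observation has independent components $Z\sim\pi_\sigma$ and $I$, uniform on $\{1,\dots,M\}$. The event $A=\{I_1,\dots,I_n\in B\}$ has probability in $[\alpha,\alpha+\epsilon]$. It differs from $\{T_n\ge1-\alpha+\sigma\delta\}$ by an event of probability at most $\epsilon$.*

*(c) $P^n(W)\le2\delta+\epsilon$. Up to null sets, $W\subset A^c$ if $\sigma=+1$ and $W\subset A$ if $\sigma=-1$.*

*(d) For a test $\phi$, let $L=E_P[\phi1_W]$ if $\sigma=+1$ and $L=E_P[(1-\phi)1_W]$ if $\sigma=-1$. For every $\phi$, the prior mean of $L$ is at least $\delta-2\epsilon$.*

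**Proof.** *The statistics.* Call $\omega=(Z,I)\in\Omega=\mathbb N_0\times\{1,\dots,M\}$ a label. Let $\mathcal S$ be the countable family of sets of $n$ labels with distinct second coordinates. An observation is a triple
$$X_i=(\omega_i,\chi_i,V_i)\in\Omega\times\mathbb Z_3^{\mathcal S}\times[0,1)^2 .$$
Under all our laws, $V_i$ is uniform and independent of the other components. The sum $V_1+\dots+V_m$ modulo one therefore supplies two independent uniform variables, symmetric in the sample and independent of all other components.

For $m\ne n$, use the first uniform variable to set $K_m=1$ with probability $2\delta$, $K_m=2$ with probability $(1-2\delta)\psi_m(Z_1,\dots,Z_m)$, and $K_m=0$ otherwise. For $m=n$, put $K_n=0$ if two of the $I_i$ coincide. Otherwise put
$$K_n=\sum_{i=1}^n\chi_i(s)\pmod3,\qquad s=\{\omega_1,\dots,\omega_n\}.$$
For every $m$, use the second uniform variable to place $T_m$ uniformly in $J_{K_m}$. Let $W=\{K_n=1\}$.

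*The prior.* Put $\nu(z)=\min\{\pi_+^n(z),\pi_-^n(z)\}/\mathcal O$ and, with $0/0=0$,
$$r_+(z)=\frac{2\delta\,\nu(z)}{(1-\alpha)\pi_+^n(z)},\qquad r_-(z)=\frac{2\delta\,\nu(z)}{\alpha\,\pi_-^n(z)}.$$
These functions are symmetric, and they are at most one by (5).

Draw $\sigma$, and draw $B$ uniformly among the subsets of size $\lceil\alpha^{1/n}M\rceil$. Say that $s\in\mathcal S$ *lies in* $B$ if all its second coordinates do. Independently for each $s$, with $z$ its vector of first coordinates, draw a value $k(s)$ as follows.

- For $\sigma=+1$: if $s$ lies in $B$, then $k(s)=2$. If not, $k(s)=1$ with probability $r_+(z)$, and $k(s)=0$ otherwise.
- For $\sigma=-1$: if $s$ does not lie in $B$, then $k(s)=0$. If it does, $k(s)=1$ with probability $r_-(z)$, and $k(s)=2$ otherwise.

Next, independently for each $s$, draw $(\xi_\omega(s))_{\omega\in\Omega}$ i.i.d. uniform on $\mathbb Z_3$, conditioned on $\sum_{\omega\in s}\xi_\omega(s)=k(s)$. With all these draws held fixed, let $P$ be the law of $(\omega,\xi_\omega,V)$, where $\omega$ has the law in (b). Under $P$, we have $K_n=k(s)$ whenever the $I_i$ are distinct.

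*The choice of $M$.* Keep $n$ fixed and let $M\to\infty$. The probability of a tie among the $I_i$ tends to zero. Also $P^n(A)=(|B|/M)^n$ is at least $\alpha$ and tends to $\alpha$.

Given $\sigma$ and $B$, the number $P^n(W)$ is a weighted sum of the independent indicators $1\{k(s)=1\}$. Its mean does not depend on $B$ and tends to $2\delta$, by the definition of $r_\sigma$. The weights sum to at most one and each is at most $n!/M^n$, so its variance tends to zero.

Fix $M$ so large that $B$ is proper, ties have probability at most $\epsilon$, $P^n(A)\le\alpha+\epsilon$, and, given either sign,
$$|P^n(W)-2\delta|\le\epsilon\tag{6}$$
has prior probability at least $1-\epsilon$. The final prior is obtained by conditioning on (6), separately for each sign.

*Properties (a)–(c).* The event that $A$ occurs without ties is $\{K_n=2\}$ if $\sigma=+1$ and $\{K_n\ge1\}$ if $\sigma=-1$. With (6), this gives (b) and (c). It also shows that $G_n(\cdot,P)$ and $H_\sigma$ differ by at most $2\epsilon$ at the endpoints of $J_1$. Both functions are linear on each $J_k$, so (a) holds for $m=n$. For $m\ne n$, it follows in the same way from (4).

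*Property (d).* Use first the prior before conditioning on (6). Fix a sign and average the law of the sample over the prior. We claim that this averaged law, conditioned on $W$, is the same for both signs.

Let $\alpha_M$ be the prior probability that $n$ given distinct integers belong to $B$. The probability of observing $z$, given distinct values of the $I_i$, and $W$ is
$$\pi_+^n(z)M^{-n}(1-\alpha_M)\,r_+(z)\qquad\text{or}\qquad\pi_-^n(z)M^{-n}\alpha_M\,r_-(z),$$
according to the sign. Both expressions are proportional to $\nu(z)$, so the labels have the same conditional law.

Now fix the set $s$ of observed labels and all the values $k(\cdot)$. Every $s'\ne s$ in $\mathcal S$ contains an unobserved label. Hence $(\xi_\omega(s'))_{\omega\in s}$ is uniform on $\mathbb Z_3^n$, whatever $k(s')$ is. On $W$, the vector $(\xi_\omega(s))_{\omega\in s}$ is uniform subject to having sum $1$. These vectors are independent of each other and of the $V_i$. This proves the claim.

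Let $\bar\phi$ be the mean of $\phi$ under the common conditional law. For each sign, the averaged probability of $W$ is at least $(1-\epsilon)(2\delta-\epsilon)\ge2\delta-2\epsilon$. The prior mean of $L$ is therefore at least
$$\tfrac12(2\delta-2\epsilon)\{\bar\phi+(1-\bar\phi)\}=\delta-\epsilon .$$
Since $0\le L\le1$, conditioning on (6) lowers this mean by at most $\epsilon$. ■

**Proof of Theorem 3.1.** Put $\lambda_m=C\{m^{-\gamma}-(m+1)^{-\gamma}\}/2$. This sequence is decreasing and has order $m^{-\gamma-1}$.

*The stages.* Start with any sufficiently large $n_1$, and put $N_0=0$. Stage $j$ is the construction of Lemma 3.2 for sample size $n_j$; we mark its objects with the index $j$. Since $\pi_+\ne\pi_-$, its sign can be estimated from the empirical frequency of a suitable set of $Z$ values. With $m$ observations, the probability that this estimate is wrong, or that some value of $I$ is absent, decays exponentially in $m$. The bound is uniform over the triples, by (b).

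Choose $N_j\ge n_j$ so that this probability is at most $2^{-j}\lambda_m$ for all $m>N_j$. Then choose $n_{j+1}>N_j$ with
$$\delta_{n_{j+1}}\le\tfrac12\min(\delta_{n_j},\lambda_{N_j}).$$

An observation is a sequence with one coordinate for each stage. The null laws are the products $P=\bigotimes_jP^{(j)}$, with each factor taken from a triple of its stage. The alternatives are obtained by conditioning one factor $P^{(j)}$ on $I^{(j)}\in B_j$. They are not null laws, since $B_j$ is proper.

Let $F_0$ be the identity on $[0,1]$ and $F_j=H^{(j)}_{\sigma_j}\circ F_{j-1}$. Then $\|F_j-F_{j-1}\|_\infty\le\delta_{n_j}$. So $F_j$ converges uniformly to a continuous distribution function $G(\cdot,P)$, and $\|F_j-G\|_\infty\le\lambda_{N_j}$.

For $N_{j-1}<m\le N_j$, put $T_m=m$ if some value of $I^{(i)}$ is absent at some stage $i<j$. Otherwise put
$$T_m=\hat F_{j-1}^{-1}\big(T_m^{(j)}\big),$$
where $\hat F_{j-1}$ is $F_{j-1}$ computed from the estimated signs.

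*The assumptions.* Under a null law, $T_m=F_{j-1}^{-1}(T_m^{(j)})$ outside an event of probability at most $\lambda_m$. By (a), the distribution function of the latter variable is within $C(m+1)^{-\gamma}$ of $F_j$. Hence
$$\|G_m-G\|_\infty\le\lambda_m+C(m+1)^{-\gamma}+\lambda_{N_j}\le Cm^{-\gamma}.$$
This is Assumption 2.1, and it implies $T_m/m\to0$ in probability. If factor $j$ is conditioned, then $T_m=m$ almost surely for all $m>N_j$.

*The regret.* Let $n=n_j$, let $Q$ be $P$ with factor $j$ conditioned, and let $A$ and $W$ be the events of stage $j$. Then $Q^n=P^n(\cdot\mid A)$, so $Q$ is a local alternative by (b). The constants in the following error terms depend only on $\alpha,\gamma,C$.

By (b), $A$ differs from an event $\{T_n\ge x\}$ by probability $O(n^{-\gamma})$. That event and $\{\phi^*=1\}$ are nested, and both have probability $\alpha+O(n^{-\gamma})$. Thus $E_Q\phi^*=1-O(n^{-\gamma})$.

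Put $e^+=E_P[\phi_n1_{A^c}]$ and $e^-=E_P[(1-\phi_n)1_A]$. Then
$$E_P\phi_n-\alpha=e^+-e^-+O(n^{-\gamma}),\qquad\alpha(1-E_Q\phi_n)=e^-+O(n^{-\gamma}).$$
Define $L_j$ as in (d), using $\phi_n$, $P$, $\sigma_j$ and $W$. By (c),
$$D_n(\phi_n;P,Q)=\max(e^+,e^-)+O(n^{-\gamma})\ge L_j-O(n^{-\gamma}).\tag{7}$$

Give the stages independent priors. Integrating $\phi_n$ over the priors and observations of all other stages yields a test for stage $j$. By (d), the prior mean of $L_j$ is at least $\delta_n-O(n^{-\gamma})$. Recall that $n^{-\gamma}=o(\delta_n)$.

By (c), the variables $L_j/\delta_{n_j}$ are uniformly bounded. The reverse Fatou lemma shows that $\limsup_jL_j/\delta_{n_j}$ has prior mean at least one. It is therefore at least one for some $P$, and (7) proves (ii).

For (i), take the disjoint union of these problems over all sufficiently large $n_1$. Set $T_m=0$ on samples that mix different components; such samples have probability zero. At sample size $n$, use the first stage of the component with $n_1=n$. Some $P$ there has $L_1\ge\delta_n-O(n^{-\gamma})$, and (7) applies. The other assertions remain true in the union. ■

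**Remark 3.1** If $\phi_n$ has level at most $\alpha$ throughout $\mathbf P_0$, its regret consists of lost power alone. Every such test therefore falls short of the oracle power by at least $(1-o(1))\Delta_n(v_*)/\alpha$ at some i.i.d. local alternative. This covers tests based on sample splitting, the bootstrap or extrapolation, as well as tests that ignore $T_n$.

## 4 Pooling Several Block Sizes

For small $\alpha$, the gap between $v^*$ and $v_*$ is essentially the factor $c_\gamma$. This factor can be gained. A *pooled subsampling test* rejects when $T_n$ exceeds the $1-\alpha$ quantile of a finite mixture $\sum_ja_j\hat G_{n,b_j}$.

**Theorem 4.1** *For all $\gamma,\varepsilon>0$ there is $\alpha_0>0$ with the following property. For $\alpha\le\alpha_0$ and $C>0$, there are pooled subsampling tests $\phi_n$ such that, in every problem satisfying Assumption 2.1,*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathbf P_0}\frac{R_n(\phi_n,P)}{\Delta_n(v_*)}\le1+\varepsilon .$$

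**Proof.** For independent positive variables $t,t'$ with a common law, put $\beta_1=Et^{-\gamma}$ and $\beta_2=E\min(t,t')$. The Pareto law with tail $y^{-(1+\gamma)}$, $y\ge1$, has
$$\beta_1=\frac{1+\gamma}{1+2\gamma},\qquad\beta_2=2\beta_1,\qquad\beta_2\beta_1^{1/\gamma}=c_\gamma .$$
Fix $\eta>0$. By truncation and rounding, choose a law with finitely many atoms $t_j\ge1$, of masses $a_j$, for which $\beta_2\beta_1^{1/\gamma}\le(1+\eta)c_\gamma$. From now on $\beta_1,\beta_2$ refer to this law.

Put $v=(1+4\eta)\alpha\beta_2$ and $\Delta=\Delta_n(v\beta_1^{1/\gamma})$. Applying (3) with $C\beta_1$ in place of $C$ gives $b_0$ and $x=2\kappa\Delta$ with
$$C\beta_1b_0^{-\gamma}+x=\Delta,\qquad nx^2/(2vb_0)=\kappa\log n .$$
Use the block sizes $b_j=\lceil t_jb_0\rceil$. Fix either point $y=q(\alpha\pm\Delta)$, and let $U=\sum_ja_jU_{b_j}(y)$. Its mean is within $C\beta_1b_0^{-\gamma}$ of $\alpha\pm\Delta$. By (2), we obtain $R_n\le(1+o(1))\Delta$ once we show that, uniformly in $P$,
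$$P^n\{|U-EU|\ge x\}=o(\Delta).\tag{8}$$

Let $h_j=1\{T_{b_j}>y\}$, $p_j=Eh_j$ and $\zeta_j(X_1)=E(h_j\mid X_1)-p_j$. Then $p_j\to\alpha$ uniformly in $P$. In the Hoeffding decomposition, the variance of order $r$ in a U-statistic of degree $b$ is $\binom br/\binom nr\le(b/n)^r$ times the variance of order $r$ in its kernel. The first-order variance of $h_j$ is $b_jE\zeta_j^2$, which is at most $p_j$. It follows that
$$U-EU=\frac1n\sum_{l=1}^n\zeta(X_l)+\mathrm{Rem},\qquad\zeta=\sum_ja_jb_j\zeta_j,\qquad E\,\mathrm{Rem}^2=O(b_0^2/n^2).$$

To bound $E\zeta^2$, suppose $b_i\le b_j$ and put $S=\sum_{l\le b_j}\zeta_i(X_l)$. Then $b_jE\zeta_i\zeta_j=E(h_jS)$. The summands of $S$ are independent, centered and at most one. For large $n$, its variance is at most $K\alpha$, where $K=2\max_jt_j$. Bennett's inequality gives $\Pr\{S\ge w\}\le(eK\alpha/w)^w$ for $w>0$. Hence
$$E(h_jS)\le(1+\eta)p_j+\int_{1+\eta}^\infty(eK\alpha)^w\,dw\le(1+2\eta)\alpha,$$
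provided $\alpha$ is small in terms of $\eta$ and $K$, and $n$ is large. Therefore
$$E\zeta^2\le(1+2\eta)\alpha\sum_{i,j}a_ia_j\min(b_i,b_j)\le(1+3\eta)\alpha\beta_2b_0 .$$

Choose $\theta\in(0,1)$ with $\theta^2(1+4\eta)>1+3\eta$. Since $|\zeta|=O(b_0)$ and $x\to0$, Bernstein's inequality gives
$$P^n\Big\{\Big|\frac1n\sum_l\zeta(X_l)\Big|\ge\theta x\Big\}\le2\exp\Big\{-\frac{n\theta^2x^2}{2(1+3\eta)\alpha\beta_2b_0+O(b_0x)}\Big\}=O(n^{-\kappa}).$$
Chebyshev's inequality bounds $P^n\{|\mathrm{Rem}|\ge(1-\theta)x\}$ by $O(b_0^2/(n^2x^2))=O(\Delta^2)$. This proves (8).

Finally,
$$\frac{\Delta}{\Delta_n(v_*)}\le\Big\{\frac{(1+4\eta)(1+\eta)\,\alpha}{(1-\alpha)^2\log(1/(1-\alpha))}\Big\}^\kappa .$$
This is at most $1+\varepsilon$ if first $\eta$ and then $\alpha_0$ are chosen small enough. ■

## 5 Data-dependent Block Size

The block sizes above depend on $\gamma$ and $C$. The method of Lepski (1990) removes this dependence at no cost in rate. For a related comparison across resample sizes, see Bickel and Sakov (2008).

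Put
$$\epsilon_b=\Big(\frac{\log n}{\lfloor n/b\rfloor}\Big)^{1/2},\qquad\mathcal B=\{b\le n:6\epsilon_b<\min(\alpha,1-\alpha)\},$$
and for $b\in\mathcal B$ let
$$\mathcal I_b=[\,g_{n,b}(1-\alpha-4\epsilon_b),\ g_{n,b}(1-\alpha+4\epsilon_b)\,].$$
Let $\hat b$ be the smallest $b\in\mathcal B$ such that $g_{n,b}(1-\alpha)\in\mathcal I_{b'}$ for all $b'\ge b$ in $\mathcal B$. For large $n$ the set $\mathcal B$ is nonempty, and its largest member qualifies.

**Theorem 5.1** *If Assumption 2.1 holds for some $\gamma,C>0$, then*
$$\sup_{P\in\mathbf P_0}R_n(\phi_{n,\hat b},P)=O\big((\log n/n)^{\gamma/(2\gamma+1)}\big).$$

**Proof.** Let $b^*$ be the smallest $b$ with $Cb^{-\gamma}\le\epsilon_b$. Then $\epsilon_{b^*}=O((\log n/n)^\kappa)$, and $b^*\in\mathcal B$ for large $n$.

Take $b\ge b^*$ in $\mathcal B$ and $p\in\{\alpha,\alpha\pm4\epsilon_b\}$. By Hoeffding's inequality for $U_b$, each of the two inequalities
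$$q(p+2\epsilon_b)\le g_{n,b}(1-p)\le q(p-2\epsilon_b)$$
fails with probability at most $\exp(-2\lfloor n/b\rfloor\epsilon_b^2)=n^{-2}$. So all of them hold with probability at least $1-6/n$.

On that event, $g_{n,b^*}(1-\alpha)$ lies in $[q(\alpha+2\epsilon_{b^*}),q(\alpha-2\epsilon_{b^*})]$. This interval is contained in $\mathcal I_b$ for every $b\ge b^*$ in $\mathcal B$. Hence $\hat b\le b^*$, and
$$g_{n,\hat b}(1-\alpha)\in\mathcal I_{b^*}\subset[q(\alpha+6\epsilon_{b^*}),q(\alpha-6\epsilon_{b^*})].$$
Now (2) gives $R_n\le6\epsilon_{b^*}+3Cn^{-\gamma}+6/n$. ■

## 6 An Example

Take the Berry–Esseen exponent $\gamma=1/2$ and $\alpha=0.05$. For large $n$, the PRW test with $b\approx6.5\,C(n/\log n)^{1/2}$, as prescribed by Theorem 2.1, has regret at most
$$0.786\,C^{1/2}(\log n/n)^{1/4}$$
in every problem satisfying Assumption 2.1. In the problem of Theorem 3.1, every test has worst-case regret at least
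$$0.747\,C^{1/2}(\log n/n)^{1/4}.$$
Table 1 gives the ratio of the bounds in other cases.

**Table 1:** The ratio $(v^*/v_*)^\kappa$.

| | $\gamma=1/4$ | $\gamma=1/2$ | $\gamma=1$ | $\gamma=2$ |
|---|---|---|---|---|
| $\alpha=0.01$ | 1.038 | 1.045 | 1.042 | 1.032 |
| $\alpha=0.05$ | 1.042 | 1.050 | 1.049 | 1.040 |
| $\alpha=0.10$ | 1.046 | 1.057 | 1.059 | 1.052 |

## 7 Conclusions

For i.i.d. data, when only a polynomial rate of convergence to a continuous null limit is assumed, the uncentered subsampling test attains the minimax rate of regret. At levels up to $0.1$, a tuned block size brings its worst-case regret asymptotically within a factor $1.06$ of the best possible. Pooling block sizes closes the gap as $\alpha\to0$. The exact constant at fixed $\alpha$ remains undetermined.

The statistic in the lower bound is built for the purpose. The result does not preclude faster rates for statistics with more structure, such as an Edgeworth expansion; it shows that some further assumption is needed to obtain them. Since i.i.d. sequences are stationary and mixing, the lower bound also limits the time series tests of PRW. We have not proved matching upper bounds for dependent data.
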